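# A Short Proof of the Quanting Regret Transform

Claude

*Autonomous unpublished manuscript*

## Abstract

Langford, Oliveira and Zadrozny reduced quantile regression to classification and proved that the quantile regret is at most the classification regret. We derive their theorem, at full strength, from a single application of Jensen's inequality. The proof works one example at a time and needs neither conditional distribution functions nor a rearrangement argument.

## 1 Introduction

Quantile regression is the task of predicting, from features $x$, a chosen quantile of the distribution of a real label $y$. The *Quanting* algorithm of Langford, Oliveira and Zadrozny [3] solves it by classification. For each threshold $t$, a classifier is trained to predict whether $y \geq t$, and the answers are averaged over $t$. The main theorem of [3] says that the regret of this average is no larger than the average regret of the classifiers.

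The apparent difficulty is that the classifiers can contradict each other, placing $y$ below one threshold and above a higher one. The original proof deals with this in three stages:

1. It expresses both losses as integrals involving the conditional distribution function of $y$;
2. It uses the monotonicity of that function to show that sorting the classifiers' answers cannot increase their loss;
3. It identifies the optimal classifier and evaluates its loss.

The closely related analysis of ordinal ranking by Li and Lin [4, 6] avoids distribution functions, but it still compares the given answers with sorted ones.

This paper shows that contradictory answers need no special treatment. The weighted classification loss used by Quanting *is the quantile loss, evaluated at two bits*. The label and the prediction are the averages of these bits, and the loss is convex, so averaging cannot increase it.

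## 2 Basic Details

As in [3], $D$ is a distribution over $X \times [0,1]$ and $0 \leq q \leq 1$ is fixed. All functions are measurable. We write $I(\cdot)$ for an indicator and $E_t$ for the average over $t$ uniform in $[0,1]$.

**Definition 1** *(Conditional $q$-quantile) We call $f^*$ a conditional $q$-quantile of $D$ when $D(y \leq f^*(x) \mid x) \geq q$ and $D(y \geq f^*(x) \mid x) \geq 1-q$ for almost every $x$.*

The *quantile loss* charges $q$ per unit of underestimation and $1-q$ per unit of overestimation:

$$l_q(y,z) = \max\{\,q(y-z),\ (1-q)(z-y)\,\}. \tag{1}$$

As a maximum of two linear functions, it is convex in the pair $(y,z)$. We abbreviate $L(f) = E_{x,y\sim D}\, l_q(y,f(x))$.

### 2.1 Optimization

Conditional quantiles minimize $L$ [2], which is why $L(f)-L(f^*)$ is called the regret of $f$. The proof of the regret bound does not use this classical fact, but we verify it for the remarks that close Section 4.

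The function $l_q(y,\cdot)$ has slope $-q$ to the left of $y$ and slope $1-q$ to the right. Hence

$$l_q(y,z)-l_q(y,m) \geq \begin{cases} (z-m)\,[I(y\leq m)-q] & \text{if } z \geq m,\\ (m-z)\,[I(y\geq m)-(1-q)] & \text{if } z\leq m.\end{cases}$$

For $m=f^*(x)$ and $z=f(x)$, the right side has nonnegative expectation given $x$, by Definition 1.

## 3 The Algorithm

We recall the two parts of Quanting.

**Training.** For each $t\in[0,1]$, give the example $(x,y)$ the binary label $b=I(y\geq t)$ and the importance weight $w(b)$, where $w(1)=q$ and $w(0)=1-q$. Learn a classifier $c_t : X\to\{0,1\}$ from these weighted examples.

**Prediction.** On input $x$, output $Q(x)=E_t\, c_t(x)$.

The family $c=\{c_t\}$ is treated as one classifier with input $(x,t)$. Its importance-weighted loss is

$$e(D,c)=E_{x,y\sim D}\,E_t\big[\,q\,I(y\geq t)(1-c_t(x))+(1-q)\,I(y<t)\,c_t(x)\,\big]. \tag{2}$$

## 4 Reduction Analysis

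The following is Lemma 1 of [3] when $f=f^*$. We state it for an arbitrary competitor $f$, since the proof uses no property of quantiles. The minimum ranges over all classifiers. It may be read as an infimum for now, and we check below that it is attained.

**Lemma 1** *(Quanting Regret Transform) For all $D$, all $c$ and all $f:X\to\mathbb{R}$,*

$$L(Q)-L(f)\;\leq\; e(D,c)-\min_{c'}e(D,c').$$

*Proof:* Fix $(x,y)$. Since $l_q(1,0)=q$, $l_q(0,1)=1-q$ and $l_q(0,0)=l_q(1,1)=0$, the bracket in (2) equals $l_q(I(y\geq t),c_t(x))$. Since $y=E_t\,I(y\geq t)$ and $Q(x)=E_t\,c_t(x)$, Jensen's inequality gives

$$l_q(y,Q(x))\;\leq\; E_t\, l_q\big(I(y\geq t),\,c_t(x)\big). \tag{3}$$

The classifier $c^f_t(x)=I(f(x)\geq t)$ errs only when $f(x)<t\leq y$, at cost $q$, or when $y<t\leq f(x)$, at cost $1-q$. So

$$l_q(y,f(x))\;\geq\; E_t\, l_q\big(I(y\geq t),\,c^f_t(x)\big). \tag{4}$$

Subtracting (4) from (3) and averaging over $D$ gives $L(Q)-L(f)\leq e(D,c)-e(D,c^f)$, and $e(D,c^f)$ is at least the minimum. ∎

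By (1), the only case of Jensen's inequality needed here is $\max\{EU,EV\}\leq E\max\{U,V\}$.

The unweighted version of the theorem [3, Corollary 1] follows by rejection sampling [9]. Draw $(x,y)\sim D$ and an independent uniform $t$, set $b=I(y\geq t)$, and keep the binary example $((x,t),b)$ with probability $w(b)$. The overall probability of keeping it is

$$W=q\,E[y]+(1-q)(1-E[y])\;\leq\;\max\{q,1-q\}\;\leq\; 1.$$

Let $\tilde D$ be the distribution of a kept example. This is defined whenever $W>0$, and in particular whenever $0<q<1$. Let $e(\tilde D,c)$ be the ordinary error rate of $c$ on $\tilde D$.

**Corollary 1** *(Quanting to Binary Regret) For all $D$ with $W>0$, all $c$ and all $f$,*

$$L(Q)-L(f)\;\leq\; W\Big[e(\tilde D,c)-\min_{c'}e(\tilde D,c')\Big]\;\leq\; e(\tilde D,c)-\min_{c'}e(\tilde D,c').$$

*Proof:* For every $c'$, both $e(D,c')$ and $W e(\tilde D,c')$ equal the probability that an example is kept and misclassified by $c'$. Substitute this in Lemma 1. The second inequality holds because $W\leq 1$ and the bracket is nonnegative. ∎

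The corresponding identity in [3] is printed without the factor $W$. This does not affect the conclusion there, which is the outer inequality above.

We close the analysis with two remarks.

**The minimum is attained.** Let $c'$ be any classifier and $Q'$ its average over $t$. Applying (3), Section 2.1 and (4) in turn,

$$e(D,c')\geq L(Q')\geq L(f^*)\geq e(D,c^{f^*}).$$

Thus $c^{f^*}$ is optimal, and taking $c'=c^{f^*}$ shows that its loss is $L(f^*)$.

**The slack can be computed exactly.** For an example $(x,y)$, let

$$\alpha=\int_0^y(1-c_t(x))\,dt, \qquad \beta=\int_y^1c_t(x)\,dt$$

measure the false negatives and the false positives. Then $y-Q(x)=\alpha-\beta$, so the left side of (3) is $\max\{q(\alpha-\beta),(1-q)(\beta-\alpha)\}$. The right side is $q\alpha+(1-q)\beta$, which exceeds these two terms by $\beta$ and $\alpha$ respectively. Together with the previous remark, this gives

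$$L(Q)-L(f^*)=e(D,c)-\min_{c'}e(D,c')-E_{x,y\sim D}\min\{\alpha,\beta\}.$$

The bound therefore loses exactly the amount by which mistakes of opposite sign cancel in the average.

## 5 Related Work

The algorithm and its two regret bounds are due to Langford, Oliveira and Zadrozny [3]. The identity in the proof of Corollary 1 is the folk theorem of cost-sensitive learning recorded by Zadrozny, Langford and Abe [9].

The closest earlier argument that we know is Li and Lin's reduction from ordinal ranking to weighted binary classification [4, 5, 6]. They bound the ranker's cost on each example by a weighted classification loss. They then obtain a regret bound through a *reverse reduction*, which turns a competing ranker into a classifier. That two-step outline is theirs, and (3) and (4) follow it.

The difference lies in the per-example bound, which is where contradictory answers must be handled. Li and Lin treat general convex costs on a finite set of labels. They expand the cost into its successive increments, note that convexity orders these increments, and use the order to compare arbitrary answers with sorted ones. To reach Lemma 1 that way, one must also pass from finitely many labels to a continuum. Inequality (3) replaces the expansion, the comparison and the passage to the continuum, because the same convex function appears on both of its sides.

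The separate ingredients of our proof are known. Evaluating the quantile loss on binary labels and predictions goes back to maximum score estimation in econometrics [7]. Inequality (4) is the restriction to $t\in[0,1]$ of the mixture representation of the quantile loss; see Ehm et al. [1, Theorem 1a]. For the median, (3) is the triangle inequality applied to the threshold encoding of absolute error, an encoding that is standard in ordinal regression [8]. Our contribution is the observation that, once the binary loss is written as $l_q$, joint convexity proves the Quanting theorem directly for every $q$.

## 6 Conclusion

The Quanting regret transform rests on two facts about a single example. Averaging a family of classifiers into a prediction does not increase the loss, and neither does thresholding a prediction into a family of classifiers. The first fact is convexity, and the second is the length of an interval.
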